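\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,a4wide,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\cl}{{\rm cl\,}}
\newcommand{\Int}{{\rm int\,}}
\newcommand{\ri}{{\rm ri\,}}
\newcommand{\conv}{{\rm conv\,}}
\newcommand{\cone}{{\rm cone\,}}
\newcommand{\dist}{{\rm dist}}
\newcommand{\diam}{{\rm diam}}
\newcommand{\range}{{\rm range\,}}
\newcommand{\vol}{{\rm vol}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Sp}{\mathbb{S}}
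\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathsf{T}}
\renewcommand{\P}{\mathcal{P}}

\title{A universal limit shape for the upper image and its recession cone in Gaussian conic vector optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Unbounded convex vector optimization problems are solved by first approximating the recession cone of the upper image. We determine the shape of this cone, and of the whole upper image, for large conic problems with independent standard Gaussian data and a fixed number of objectives. Conditionally on being neither empty nor the whole space, the rescaled upper image converges in distribution to the sum of the ordering cone and an ellipsoid or hyperboloid of revolution. Its recession cone converges to the ordering cone in the first case, and to the sum of the ordering cone and a circular cone in the second. The limit law is explicit and depends on the constraint cone through one number. The result holds for linear, second-order cone and semidefinite problems whenever the ratio of the number of variables to the dimension of the cone tends to a limit in $(0,1)$, along any sequence on which that number converges. In the window of the feasibility phase transition it holds, with no parameter, for all cones whose intrinsic volumes have diverging variance.
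\end{abstract}

\section{Introduction}\label{sect:intro}

In vector optimization, a function with values in $\R^q$ is minimized with respect to the order induced by a cone $C$. The trade-offs between the objectives are recorded in the \emph{upper image} $\P$, whose boundary contains the Pareto frontier. For a convex vector optimization problem (CVOP), solving the problem usually means approximating $\P$ by polyhedra.

How this is done depends on the behavior of $\P$ at infinity. If $\P$ lies in a translate of $C$, the problem is called bounded. Otherwise a first phase is needed in which the recession cone $\P_\infty$ is computed or approximated, see \cite{Loehne11} for linear problems and \cite{Ulus18,WURKH} for convex ones. Kov\'a\v{c}ov\'a and Ulus \cite{KU23} observed that the dual cone $\P_\infty^+$ is, up to closure, a projection of the feasible set of the Lagrange duals of the weighted sum scalarizations. They used this to compute $\P_\infty$ for linear and semidefinite problems.

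These methods treat one instance at a time, and they leave open what should be expected from a large one. Is a large problem typically bounded? What does its recession cone look like? Does it matter whether the constraints are linear or semidefinite?

In this paper, we answer these questions for conic problems whose data are independent standard Gaussian variables. The number $q$ of objectives is fixed, while the number $n$ of variables and the dimension $m$ of the constraint cone grow. We condition on the problem being \emph{solvable}, meaning $\emptyset\neq\P\neq\R^q$. Theorem~\ref{thm:main} states that $n^{-1/2}\P$ converges in distribution to
\[
\left\{y\in\R^q \ \middle|\ \bar u^\T y+u_0\geq \sqrt{s(1+\norm{y}^2)}\right\}+C,
\]
where the unit vector $(\bar u,u_0)$ and the number $s\in(0,1)$ have an explicit law. The recession cones converge as well. Thus the limiting Pareto frontier is a piece of a quadric with $q+1$ parameters, even for linear problems.

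We prove this in two regimes. The first is the window of the feasibility phase transition. There the cones are arbitrary, provided that the variance of their intrinsic volumes diverges, and the limit law does not depend on them. The second regime allows any ratio $n/m$ bounded away from $0$ and $1$, provided that the cone and its dual have solid angles at least $e^{-O(m)}$. It includes all linear, second-order cone and semidefinite problems, and the limit law involves the limit of one scalar parameter. In the first regime with $C=\R^q_+$, a solvable problem is bounded with limiting probability between $1/(q+1)$ and $(1+2^{1-q})/(q+1)$. For $q\geq2$, most solvable problems in this model therefore need the first phase.

The closest earlier work concerns a single objective. Amelunxen and B\"urgisser \cite{AB15} expressed the probabilities that a Gaussian conic program is infeasible, unbounded or solvable through conic intrinsic volumes. The phase transition was located in \cite{ALMT14}, see also \cite{MT14}, and its Gaussian profile was obtained in \cite{GNP17}. Face numbers of random polyhedral cones are studied in \cite{DT10,HS22}. These results concern probabilities and expected values, and to our knowledge the limit shape has not been determined before.

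The roundness of the limit is an instance of the Dvoretzky--Milman phenomenon \cite{Milman71}. To apply it, we show that a certain cone of Lagrange multipliers is narrow. For the orthant, this is akin to the shrinking of the solution set of the perceptron at its capacity \cite{Gardner88,ST03}. The main difficulty is that solvability is a rare event, which is decided by a bounded number of variables, while the transition window has diverging width. We overcome it with a ratio limit theorem for consecutive intrinsic volumes. The same argument upgrades the central limit theorem of \cite{GNP17} to a local one.

The paper is organized as follows. Section~\ref{sect:prelim} collects notation and known results. Section~\ref{sect:problem} describes the random problem and states the main theorem, which is proved in Section~\ref{sect:proof} by passing to the dual cone. Section~\ref{sect:special} treats particular classes of cones, and Section~\ref{sect:examples} gives examples.

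\section{Preliminaries}\label{sect:prelim}

We use the Euclidean norm, with closed balls $B(z,r)$ and unit sphere $\Sp^{m-1}\subseteq\R^m$. We write $t_+=\max\{t,0\}$. The recession cone of a closed convex set $S$ is $S_\infty$. The dual of a cone $K$ is $K^+=\{z\mid z^\T x\geq0\ \forall x\in K\}$, and its polar is $K^\circ=-K^+$. A cone is \emph{nontrivial} if it is neither $\{0\}$ nor the whole space. A \emph{circular cone} is a cone of the form $\cone B(z,r)$ with $0<r<\norm z$.

Closed convex sets converge in the sense of Painlev\'e and Kuratowski. For cones, this is convergence of the intersections with $B(0,1)$ in the Hausdorff distance, as in \cite{KU23}. The map $K\mapsto K^+$ is continuous \cite{WW67}. We will use two elementary facts. If $S_l\to S$ and an affine subspace $E$ meets $\Int S$, then $S_l\cap E\to S\cap E$. If cones $H_l$ converge to $H$ and $H\cap D=\{0\}$ for a closed cone $D$, then eventually $H_l\cap D=\{0\}$; if $D$ is also convex, then $H_l-D\to H-D$.

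Throughout, $g$ is a standard Gaussian vector, and $\varphi,\Phi$ are the standard normal density and distribution function. A chi variable with $j$ degrees of freedom is denoted by $\chi_j$, with $\chi_0=0$. We write $\E[\xi;E]$ for $\E[\xi\mathbf 1_E]$. Positive constants are denoted by $c_0,c_1,\dots$.

Let $K\subseteq\R^m$ be a closed convex cone. Let $\Pi=\Pi_K(g)$ be the projection of $g$ onto $K$, so that $\Pi^\circ=g-\Pi$ is its projection onto $K^\circ$. The next two results are the local Steiner and Crofton formulas of spherical integral geometry in probabilistic form. They are due to Glasauer, see \cite[Section 6.5]{SW08} and \cite{Schneider22}.

\begin{proposition}\label{prop:steiner}
There is a random variable $V=V_K\in\{0,\dots,m\}$, defined jointly with $g$, such that conditionally on $V=j$ we have $\Pi=\chi_j\,x_K$ and $\Pi^\circ=\chi_{m-j}\,x_K^\circ$, where $x_K,x_K^\circ$ are unit vectors and $\chi_j$, $\chi_{m-j}$, $(x_K,x_K^\circ)$ are independent. If $K$ is polyhedral, $V$ is the dimension of the face containing $\Pi$ in its relative interior. The law of $(V,\Pi,\Pi^\circ)$ depends continuously on $K$, and $V_{K^\circ}=m-V_K$.
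\end{proposition}

The numbers $v_j=\Prob(V=j)$ are the \emph{intrinsic volumes} of $K$. In particular, $v_m=\Prob(g\in K)$ and $v_0=\Prob(g\in K^+)$ are the solid angles of $K$ and $K^+$. We put
\[
\mu=\mu(K)=\E V=\E\norm\Pi^2,\qquad \sigma^2=\Var\, V .
\]

\begin{proposition}\label{prop:crofton}
Let $L$ be a uniformly distributed subspace of codimension $k$, independent of $g$, and let $X=K\cap L$. For $j\geq1$ and Borel sets $\beta\subseteq\Sp^{m-1}$,
\begin{equation}\label{eq:crofton}
\Prob(V_X=j,\ x_X\in\beta)=\Prob(V_K=k+j,\ x_K\in\beta).
\end{equation}
Moreover, $\Prob(X\neq\{0\})\leq2\,\Prob(V_K>k)$. Almost surely, $X=\{0\}$ or $L$ meets $\ri K$.
\end{proposition}

For a cone $X\neq\{0\}$, let
\[
h_X(z)=\max\{z^\T x\mid x\in X\cap\Sp^{m-1}\},\qquad \rho(X)=\E h_X(g)\geq0 .
\]
The function $h_X$ is $1$-Lipschitz and $\norm{\Pi_X(z)}=h_X(z)_+$. If $h_X(z)>0$, the maximum is attained at the direction of $\Pi_X(z)$.

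Finally, we recall some inequalities from \cite{Ledoux01}. Let $y$ have density $e^{-U}$, where $U-\norm{\cdot}^2/(2\tau^2)$ is convex. Then $\Var f(y)\leq\tau^2\E\norm{\nabla f(y)}^2$, and for $1$-Lipschitz $f$,
\begin{equation}\label{eq:conc}
\Prob(|f(y)-\E f(y)|>t)\leq2e^{-t^2/(2\tau^2)} .
\end{equation}
In particular, $\Var\, h_X(g)\leq1$ and $\mu(X)\leq\rho(X)^2+1$. By Gaussian isoperimetry, the distribution function $F$ of a $1$-Lipschitz function of $g$ satisfies $F(t+1)\geq\Phi(\Phi^{-1}(F(t))+1)$. The Cauchy--Schwarz inequality gives, for a Borel set $E$ and a vector $z$,
\begin{equation}\label{eq:shift}
\Prob(g\in E+z)\geq e^{-\norm z^2}\,\Prob(g\in E)^2 .
\end{equation}

\section{Problem description}\label{sect:problem}

Fix $q\geq1$ and a closed, convex, pointed ordering cone $C\subseteq\R^q$ with nonempty interior. For a closed convex cone $K\subseteq\R^m$, consider
\begin{equation}\tag{P}\label{eq:P}
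\text{minimize } P^\T x\quad\text{with respect to }\leq_C\quad\text{subject to } b-Ax\in K^+,
\end{equation}
where all entries of $P\in\R^{n\times q}$, $A\in\R^{m\times n}$ and $b\in\R^m$ are independent standard Gaussian variables. The constraint is written with $K^+$ so that the Lagrange multipliers lie in $K$. The orthant and the positive semidefinite cone give the linear and semidefinite problems of \cite{KU23}.

The upper image is $\P=\cl(\{P^\T x\mid b-Ax\in K^+\}+C)$. If the problem is feasible, the set $W$ of weights $w\in C^+$ with a bounded weighted sum scalarization satisfies $\cl W=\P_\infty^+$, see \cite{Ulus18}.

\begin{definition}
Problem \eqref{eq:P} is \emph{solvable} if $\emptyset\neq\P\neq\R^q$. Following \cite{Ulus18}, a solvable problem is \emph{bounded} if $\P$ lies in a translate of $C$, and \emph{self-bounded} if $\P$ lies in a translate of $\P_\infty$.
\end{definition}

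A problem that is not solvable has no weak minimizers, so there is no frontier to approximate.

We consider a sequence of triples $(m,n,K)$ and suppress its index. All limits, and the symbols $O$ and $o$, refer to this sequence. For $\theta>0$, let $\Prob_\theta$ be the probability measure with density $\theta^V/\E\theta^V$ with respect to the law of $(V,g)$. It has the same conditional laws given $V$.

\begin{assumption}\label{assm}
One of the following holds.
\begin{enumerate}[(a)]
\item $\sigma\to\infty$ and $n=\mu+O(\sigma)$. In this case, we set $\theta=\theta_*=1$.
\item $m\to\infty$, and there is $c_0>0$ such that $c_0\leq n/m\leq1-c_0$ and $v_0,v_m\geq c_0^m$. The number $\theta>0$ defined by $\E_\theta V=n$ converges to a limit $\theta_*$.
\end{enumerate}
\end{assumption}

In case (b), $\theta$ stays in a compact subset of $(0,\infty)$. Indeed, $\Lambda(t)=\log\E e^{tV}$ is convex with $\Lambda(0)=0$. At $t=\log\theta$ this gives
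\[
\max\{\log v_0,\ tm+\log v_m\}\leq\Lambda(t)\leq t\Lambda'(t)=tn,
\]
hence $|t|\leq c_0^{-1}\log(1/c_0)$. So $0<\theta_*<\infty$, and the convergence of $\theta$ can always be arranged by taking a subsequence.

Let us describe the limit. For $u=(\bar u,u_0)\in\Sp^q\subseteq\R^q\times\R$ and $s\in(0,1)$, define
\[
Y=\left\{y\in\R^q\ \middle|\ \bar u^\T y+u_0\geq\sqrt{s(1+\norm y^2)}\right\},\qquad
R=\left\{y\in\R^q\ \middle|\ \bar u^\T y\geq\sqrt s\norm y\right\}.
\]
If $s<\norm{\bar u}^2$, then $Y$ is bounded by one sheet of a hyperboloid of revolution, and its recession cone is the circular cone
\begin{equation}\label{eq:R}
R=\cone B\big(\bar u,(\norm{\bar u}^2-s)^{1/2}\big).
\end{equation}
If $\norm{\bar u}^2<s<\norm{\bar u}^2+(u_0)_+^2$, then $Y$ is an ellipsoid of revolution and $R=\{0\}$. With $du$ denoting the uniform probability measure, define a finite measure on $\Sp^{d-1}\times(0,1)$ by
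\begin{equation}\label{eq:M}
\M_d(du,ds)=\frac{d\,\theta_*}{(1-s+\theta_*^2s)^{d/2+1}}\;du\,ds .
\end{equation}
For $\theta_*=1$, it has total mass $d$ and makes $s$ uniform. Let
\[
\mathcal S=\left\{(u,s)\in\Sp^q\times(0,1)\ \middle|\ \norm{\Pi_{-C}(\bar u)}^2<s<\norm{\bar u}^2+(u_0)_+^2\right\}.
\]

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{assm} holds. Then
\[
\Prob(\text{\eqref{eq:P} is solvable})=\big(\M_{q+1}(\mathcal S)+o(1)\big)\,v_{n-q}.
\]
Let $(u,s)$ be distributed according to the normalized restriction of $\M_{q+1}$ to $\mathcal S$. Conditionally on \eqref{eq:P} being solvable,
\[
\big(n^{-1/2}\P,\ \P_\infty,\ \cl W\big)\ \longrightarrow\ \big(Y+C,\ R+C,\ R^+\cap C^+\big)
\]
in distribution. The conditional probability that \eqref{eq:P} is self-bounded tends to $1$, and the conditional probability that it is bounded tends to $\Prob(R\subseteq C)$.
\end{theorem}

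\section{Finding the limit of $\P$ via the dual cone}\label{sect:proof}

As in \cite{KU23}, we work with a projection of the Lagrange multipliers. To treat $\P$ and $\P_\infty$ together, we first homogenize, compare \cite{DL23}. Let
\[
H=\cl\{(n^{-1/2}P^\T x,\,t)\mid x\in\R^n,\ t\in\R,\ tb-Ax\in K^+\}\subseteq\R^{q+1}.
\]

\begin{proposition}\label{prop:dual}
Let $q\leq n<m$ and $T=(P^\T P/n)^{1/2}$. There are a uniformly distributed subspace $L\subseteq\R^m$ of codimension $n-q$ and a standard Gaussian matrix $G\in\R^{m\times(q+1)}$ such that $T,L,G$ are independent and, almost surely,
\[
H=\begin{pmatrix}T&0\\0&1\end{pmatrix}Z^+,\qquad\text{where } Z=\cl G^\T(K\cap L).
\]
\end{proposition}

\begin{proof}
Write $P=\sqrt n\,U_1T$, and complete $U_1$ to an orthogonal matrix $(U_1,U_2)$. The matrices $A_i=AU_i$ are standard Gaussian, independent of each other and of $P$. Put $G=(-A_1,b)$ and $L=(\range A_2)^\perp$. For $x=U_1x_1+U_2x_2$, we have $n^{-1/2}P^\T x=Tx_1$. The constraint holds for some $x_2$ if and only if $G(x_1,t)\in K^++L^\perp$.

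On the other hand, $Z^+=G^{-1}(\cl(K^++L^\perp))$. It remains to exchange closure and preimage. By Proposition~\ref{prop:crofton}, almost surely $\range(A,b)$ meets $\ri K^+$ or meets $K^+$ only at $0$. In the first case, $\range G$ meets $\ri(K^++L^\perp)$ and \cite[Theorem 6.7]{Rockafellar70} applies. In the second case, $K^++L^\perp$ is closed.
\end{proof}

So we have to understand a Gaussian image of $X=K\cap L$ on the rare event that this image is nontrivial. We first study the intrinsic volumes near the index $n$. Then we show that $X$ is narrow whenever $\rho(X)$ is bounded, and finally we identify the law of $\rho(X)$.

\subsection{Consecutive intrinsic volumes}

The first identity below is a conic analog of Minkowski's integral formulas. Bounds for $\sigma^2$ in terms of $\E\Pi$ appear in \cite{GNP17}. We need a lower bound that does not involve the dimension.

\begin{lemma}\label{lem:identities}
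For every closed convex cone $K$ and every integer $j$,
\begin{equation}\label{eq:minkowski}
\E[\Pi;V=j+1]=-\E[\Pi^\circ;V=j].
\end{equation}
Moreover,
\begin{equation}\label{eq:variance}
\norm{\E\Pi}^2\leq\sigma^2\leq2\norm{\E\Pi}^2 .
\end{equation}
\end{lemma}

\begin{proof}
By continuity, we may assume that $K$ is polyhedral. For a face $F$, let $N_F=K^\circ\cap F^\perp$. For a cone $D$, let $\gamma(D)$ be its standard Gaussian measure within its span. If $F'$ is a facet of $F$, let $\nu(F',F)$ be the inner unit normal of $F$ at $F'$ within the span of $F$.

The sets $F+N_F$ partition $\R^m$ up to a null set. On each of them, $\Pi$ and $\Pi^\circ$ are the two orthogonal components of $g$. The divergence theorem in the span of $F$ gives
\[
\E[\Pi;V=j+1]=\frac1{\sqrt{2\pi}}\sum\gamma(F')\,\gamma(N_F)\,\nu(F',F),
\]
where the sum runs over all pairs of faces $F'\subset F$ of dimensions $j$ and $j+1$. The facets of $N_{F'}$ are the cones $N_F$ from these pairs, and their inner unit normals are $-\nu(F',F)$. Hence, the same computation in $N_{F'}$ gives the negative of this expression for $\E[\Pi^\circ;V=j]$.

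For \eqref{eq:variance}, let $f=\norm\Pi^2$. Its gradient $2\Pi$ is Lipschitz and has divergence $2V$ almost everywhere. Thus $\Delta f-g^\T\nabla f=2V-2f$. The operator on the left multiplies the Hermite component of degree $i$ by $-i$. So the Hermite components of $V$ and $f$ satisfy $V_i=(1-i/2)f_i$. Since $\E[f\mid V]=V$, the variance of $V$ equals its covariance with $f$. Therefore,
\[
\sigma^2=\sum_{i\geq1}(1-i/2)^2\,\E f_i^2=\sum_{i\geq1}(1-i/2)\,\E f_i^2 .
\]
The first sum is at least $\frac14\E f_1^2$, and the second is at most $\frac12\E f_1^2$. Finally, $\E f_1^2=\norm{\E\nabla f}^2=4\norm{\E\Pi}^2$.
\end{proof}

Concentration survives the change of measure to $\Prob_\theta$. Multiplying the density of $\chi_j$ by $e^{(1-\theta^{-2})r^2/2}$ gives $\theta^j$ times the density of $\theta\chi_j$. By Proposition~\ref{prop:steiner}, the vector $y=\theta\Pi+\Pi^\circ$ therefore has, under $\Prob_\theta$, a density proportional to
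\[
\exp\Big(-\tfrac1{2\theta^2}\norm{\Pi_K(y)}^2-\tfrac12\norm{\Pi_{K^\circ}(y)}^2\Big).
\]
The two squared norms are convex and add up to $\norm y^2$, so \eqref{eq:conc} applies with $\tau=\max\{1,\theta\}$. Since $\Pi=\Pi_K(y)/\theta$ and $\Pi^\circ=\Pi_{K^\circ}(y)$, all $1$-Lipschitz functions of $\Pi$ or $\Pi^\circ$ have Gaussian tails under $\Prob_\theta$, uniformly for $\theta$ in a compact subset of $(0,\infty)$. For such $\theta$, we also obtain
\begin{equation}\label{eq:vartheta}
\Var_\theta V\leq\Var_\theta\norm\Pi^2=O(\E_\theta\norm\Pi^2)=O(m).
\end{equation}

\begin{lemma}\label{lem:volume}
Suppose that $m\to\infty$, $v_0\geq c_0^m$, $\theta$ stays in a compact subset of $(0,\infty)$, and $\E_\theta V\geq c_0m$. Then $\norm{\E_\theta\Pi}^2\geq c_1m$ for large $m$.
\end{lemma}

\begin{proof}
Let $z$ be the centroid of $D=K^+\cap B(0,\sqrt m)$, and let
\[
D^*=\{x\mid (z-z')^\T x\leq1\ \forall z'\in D\}.
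\]
The Blaschke--Santal\'o inequality \cite{Schneider14} states that $\vol(D)\vol(D^*)\leq\vol(B(0,1))^2$. Since $\vol(D)=v_0m^{m/2}\vol(B(0,1))$, we get $\vol(D^*)\leq(c_2/m)^m$.

Let $\eta\in(0,1)$. If $z^\T\Pi\leq\eta m$ and $\norm{\Pi^\circ}\leq2\sqrt m$, then $\Pi+\eta\Pi^\circ\in5\eta mD^*$. Given $V$ and $\Pi$, the second condition has probability at least $3/4$. The law of $\eta\chi_{m-j}$ is at most $\eta^{j-m}$ times the law of $\chi_{m-j}$. Hence, by Proposition~\ref{prop:steiner},
\[
\tfrac34\,\Prob(V=j,\ z^\T\Pi\leq\eta m)\leq\eta^{j-m}\,\Prob(g\in5\eta mD^*)\leq(5c_2)^m\eta^j .
\]
The density of $\Prob_\theta$ is at most $\max\{\theta,1/\theta\}^m$. So for a small fixed $\eta$, we have $\Prob_\theta(V\geq c_0m/2,\ z^\T\Pi\leq\eta m)\to0$. By \eqref{eq:vartheta}, also $\Prob_\theta(V<c_0m/2)\to0$. As $z^\T\Pi\geq0$, it follows that $z^\T\E_\theta\Pi\geq\eta m/2$ for large $m$. The claim follows from $\norm z\leq\sqrt m$.
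\end{proof}

For the rest of this section, Assumption~\ref{assm} is in force. Write $\E_\theta\Pi=a\,e$ with $a\geq0$ and $\norm e=1$. In case (a) by \eqref{eq:variance}, and in case (b) by Lemma~\ref{lem:volume} and \eqref{eq:vartheta}, we have
\begin{equation}\label{eq:regime}
a\to\infty,\qquad\Var_\theta V=O(a^2),\qquad n=\E_\theta V+O(a).
\end{equation}
Both $n$ and $m-n$ tend to infinity. In case (a), this follows from $a^2\leq\min\{\mu,m-\mu\}$, which holds because $\E\Pi^\circ=-\E\Pi$.

\begin{proposition}\label{prop:ratio}
Let $k=n+O(1)$ and $p_j=\Prob_\theta(V=j)$. Then $p_k\geq a^{-1-o(1)}$, and $v_{k+j}/v_k\to\theta_*^{-j}$ for every fixed $j$. Eventually, $v_{k+j}\leq(2/\theta)^jv_k$ for all $j\geq0$.
\end{proposition}

\begin{proof}
By \eqref{eq:minkowski}, $\E_\theta[\Pi;V=j+1]=-\theta\,\E_\theta[\Pi^\circ;V=j]$. Summing over $j$ shows that $\xi=e^\T\Pi-a$ and $\xi^\circ=-\theta e^\T\Pi^\circ-a$ both have mean zero. In terms of these variables, the identity reads
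\begin{equation}\label{eq:difference}
a\,(p_{j+1}-p_j)=\E_\theta[\xi^\circ;V=j]-\E_\theta[\xi;V=j+1].
\end{equation}
Both variables have Gaussian tails, so their integrals over an event of probability at most $p$ are $O\big(p\sqrt{1+\log(1/p)}\big)$. Consequently,
\begin{equation}\label{eq:step}
\frac{p_{j+1}}{p_j}=1+O\Big(\frac{\sqrt{\log a}}{a}\Big)\qquad\text{whenever }\max\{p_j,p_{j+1}\}\geq a^{-2}.
\end{equation}
By \eqref{eq:regime} and Chebyshev's inequality, there is $j_0=k+O(a)$ with $p_{j_0}\geq c_3/a$. Apply \eqref{eq:step} repeatedly, starting from $j_0$. During $O(a)$ steps, $\log p_j$ changes by $O(\sqrt{\log a})$, so the condition in \eqref{eq:step} remains valid. This gives $p_k\geq a^{-1-o(1)}$ and $p_{k+j}/p_k\to1$.

Finally, \eqref{eq:step} gives $p_{j+1}\leq\max\{2p_j,a^{-2}\}$ for all $j$, hence $p_{k+j}\leq2^jp_k$. It remains to note that $v_{k+j}/v_k=\theta^{-j}p_{k+j}/p_k$.
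\end{proof}

\subsection{The cone of multipliers is narrow}

Let $k=n+O(1)$, let $L$ be uniformly distributed with codimension $k$, and let $X=K\cap L$. We will show that the unit vectors of $X$ are close to each other. The idea is that typical ones have almost the same inner product with $e$, whereas normalizing the midpoint of two distant ones would increase it. All exceptional events must have probability $o(v_k)$.

\begin{proposition}\label{prop:narrow}
For all fixed $M,\delta>0$,
\[
\Prob\big(X\neq\{0\},\ \rho(X)\leq M,\ \diam(X\cap\Sp^{m-1})>\delta\big)=o(v_k).
\]
\end{proposition}

\begin{proof}
Let $\kappa=a/\sqrt{\E_\theta V}$. Since $\E_\theta V=\E_\theta\norm\Pi^2$, we have $\kappa\leq1$. Fix $\varepsilon\in(0,1/3)$ and let
\[
\beta=\{x\in\Sp^{m-1}\mid |e^\T x-\kappa|>\varepsilon\kappa\}.
\]
Under $\Prob_\theta$, the variables $e^\T\Pi$ and $\norm\Pi$ have Gaussian tails around $a$ and $\sqrt{\E_\theta V}\geq a$, respectively. Hence $\Prob_\theta(V\geq1,\ x_K\in\beta)=O(e^{-c_4a^2})$, where $c_4$ depends on $\varepsilon$. By \eqref{eq:crofton} and Proposition~\ref{prop:ratio}, for every fixed $j\geq1$,
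\begin{equation}\label{eq:atypical}
\Prob(V_X=j,\ x_X\in\beta)=v_{k+j}\,\Prob_\theta(x_K\in\beta\mid V=k+j)=o(v_k).
\end{equation}
From now on, we consider only outcomes with $X\neq\{0\}$ and $\rho(X)\leq M$.

First, fix $\eta>0$. We show that, outside an event of probability $o(v_k)$, every unit vector of $X$ is within distance $\eta$ of a unit vector of $X\setminus\beta$. Condition on $X$, and suppose that a unit vector $y\in X$ violates this. By Chebyshev's inequality, the set
\[
E=\{z\mid h_X(z)\leq M+2,\ y^\T z\geq-2\}
\]
has Gaussian measure at least $1/2$. Let $t=\max\{3,2(M+4)/\eta^2\}$. For $z\in E$, we have $h_X(z+ty)\geq t-2>0$, and the direction $x$ of $\Pi_X(z+ty)$ satisfies $M+2+t\,y^\T x\geq t-2$. Thus $\norm{x-y}\leq\eta$, and so $x\in\beta$. By \eqref{eq:shift},
\[
\Prob(V_X\geq1,\ x_X\in\beta\mid X)\geq p:=e^{-t^2}/4 .
\]
As $\mu(X)\leq M^2+1$, there is a constant $J$ with $\Prob(V_X>J\mid X)\leq p/2$. So a violating vector exists with probability at most $\frac2p\sum_{j=1}^J\Prob(V_X=j,\ x_X\in\beta)$. This is $o(v_k)$ by \eqref{eq:atypical}.

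Second, we show that, outside an event of probability $o(v_k)$,
\begin{equation}\label{eq:cap}
e^\T x\leq(1+2\varepsilon)\kappa\norm x\qquad\text{for all }x\in X .
\end{equation}
In case (b), $\kappa$ is bounded away from zero by Lemma~\ref{lem:volume}. So \eqref{eq:cap} follows from the first step with a fixed $\eta\leq\varepsilon\kappa$.

In case (a), $\kappa$ may tend to zero and we argue differently. The function $\psi(x)=e^\T x-(1+2\varepsilon)\kappa\norm x$ is concave and $3$-Lipschitz. Let $K'=\{x\in K\mid\psi(x)\geq0\}$, $\Pi'=\Pi_{K'}(g)$ and $\Gamma=\mu(K)-\mu(K')$. As $\Pi'\in K$, we have $\norm{g-\Pi'}^2\geq\norm{g-\Pi}^2+\norm{\Pi-\Pi'}^2$. Taking expectations gives $\Gamma\geq\E\norm{\Pi-\Pi'}^2$. Moreover, $\psi(\Pi')\geq0$, while $\E\norm\Pi\geq\sqrt\mu-1$ yields $\E\psi(\Pi)\leq2-2\varepsilon a$. Therefore, $\Gamma\geq\varepsilon^2a^2/4$ for large $a$.

Now $\norm{\E\Pi'}\leq a+\sqrt\Gamma$, so \eqref{eq:variance} gives $\Var\,V_{K'}=O(\Gamma)$. Also $k-\mu(K')=\Gamma+O(a)\geq\Gamma/2$. By Proposition~\ref{prop:crofton} and Chebyshev's inequality,
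\[
\Prob(K'\cap L\neq\{0\})\leq2\,\Prob(V_{K'}>k)=O(1/\Gamma)=O(a^{-2}).
\]
This is $o(v_k)$, since $v_k=p_k\geq a^{-1-o(1)}$. Thus \eqref{eq:cap} holds in both cases.

Finally, let $x,x'$ be unit vectors of $X\setminus\beta$. Applying \eqref{eq:cap} to $x+x'$ gives $2(1-\varepsilon)\leq(1+2\varepsilon)\norm{x+x'}$. Hence $\norm{x-x'}^2=4-\norm{x+x'}^2\leq24\varepsilon$. By the first step, the diameter is at most $2\eta+\sqrt{24\varepsilon}$, which is less than $\delta$ for small $\varepsilon$ and $\eta$.
\end{proof}

\subsection{The circular limit law}

A Gaussian image of a narrow cone $X$ is almost circular or the whole space, and its law is governed by $\rho(X)$. What is the law of $\rho(X)$? The ratios in Proposition~\ref{prop:ratio} turn out to determine it.

\begin{theorem}\label{thm:circular}
Suppose Assumption~\ref{assm} holds, and let $X=K\cap L$ with $L$ uniformly distributed of codimension $k=n+O(1)$. Fix $d\geq1$, let $G\in\R^{m\times d}$ be standard Gaussian and independent of $L$, and let $Z=\cl G^\T X$. For every bounded continuous function $\Psi$ of closed convex cones in $\R^d$,
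\[
\frac1{v_k}\,\E[\Psi(Z);\ Z\text{ is nontrivial}]\ \longrightarrow\ \int\Psi\big(\cone B(u,\sqrt s)\big)\,\M_d(du,ds).
\]
\end{theorem}

\begin{proof}
Let $\nu$ be the measure on $[0,\infty)$ given by $\nu(I)=\Prob(X\neq\{0\},\ \rho(X)\in I)/v_k$. If $f$ is bounded, measurable and zero outside some interval $(0,t]$, then Propositions~\ref{prop:steiner}, \ref{prop:crofton} and \ref{prop:ratio} give
\begin{equation}\label{eq:transform}
\frac1{v_k}\E[f(h_X(g));X\neq\{0\}]=\sum_{j\geq1}\frac{v_{k+j}}{v_k}\,\E f(\chi_j)\ \longrightarrow\ \sum_{j\geq1}\theta_*^{-j}\,\E f(\chi_j).
\end{equation}
Dominated convergence applies because $\Prob(\chi_j\leq t)$ decays faster than every geometric sequence.

First, we show that $\nu([0,M])$ stays bounded for fixed $M$. Suppose $X\neq\{0\}$ and $\rho(X)\leq M$. Given $X$, we have $V_X\geq1$ with probability at least $1/2$. For an integer $J\geq4(M^2+1)$, we thus have $1\leq V_X\leq J$ with probability at least $1/4$. So $\Prob(0<h_X(g)\leq1\mid X)\geq\frac14\Prob(\chi_J\leq1)$, and the bound follows from \eqref{eq:transform}.

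Second, we show that large values of $\rho(X)$ do not contribute. Let $F_X$ be the conditional distribution function of $h_X(g)$ given $X$, and fix $t>0$. If $\rho(X)>M>t$, then $F_X(t)\leq(M-t)^{-2}$. Since $\Phi(z+1)/\Phi(z)\to\infty$ as $z\to-\infty$, Gaussian isoperimetry gives
\[
F_X(t)\leq\varepsilon_M\big(F_X(t+1)-F_X(t)\big),
\]
where $\varepsilon_M$ depends only on $M$ and $t$, and tends to zero as $M\to\infty$. By \eqref{eq:transform},
\begin{equation}\label{eq:tail}
\lim_{M\to\infty}\limsup\ \frac1{v_k}\,\E[F_X(t);\ X\neq\{0\},\ \rho(X)>M]=0 .
\end{equation}
If $Z\neq\R^d$, then almost surely the $d$-dimensional subspace $\range G$ meets $X^\circ\setminus\{0\}$. Proposition~\ref{prop:crofton}, applied to $X^\circ$, gives
\begin{equation}\label{eq:notfull}
\Prob(Z\neq\R^d\mid X)\leq2\,\Prob(V_X<d\mid X)\leq\frac{2F_X(1)}{\Prob(\chi_d\leq1)} .
\end{equation}
By \eqref{eq:tail}, \eqref{eq:notfull} and Proposition~\ref{prop:narrow}, we may compute both \eqref{eq:transform} and the limit in the theorem as follows. Restrict to cones $X\neq\{0\}$ with $\rho(X)\leq M$ and $\diam(X\cap\Sp^{m-1})=o(1)$, pass to the limit, and then let $M\to\infty$.

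Third, we identify the limit of $\nu$. Let $\nu_*$ be a vague limit along a subsequence. For $X$ as above, choose a unit vector $y\in X$. The function $h_X(z)-y^\T z$ has Lipschitz constant at most $\diam(X\cap\Sp^{m-1})$ and Gaussian mean $\rho(X)$. Hence
\begin{equation}\label{eq:dvoretzky}
h_X(g)=y^\T g+\rho(X)+o(1)\quad\text{in }L^2,\text{ uniformly in }X .
\end{equation}
Insert this in \eqref{eq:transform}, with $f\geq0$ continuous and compactly supported in $(0,\infty)$. We obtain, for almost all $t>0$,
\[
\int_{[0,\infty)}\varphi(t-r)\,\nu_*(dr)=\sum_{j\geq1}\theta_*^{-j}\,\frac{2^{1-j/2}}{\Gamma(j/2)}\,t^{j-1}e^{-t^2/2},
\]
where $\Gamma(\cdot)$ is the gamma function. This determines the Laplace transform of $e^{-r^2/2}\nu_*(dr)$ on a half-line, and hence it determines $\nu_*$. The solution is
\begin{equation}\label{eq:nu}
\nu_*(dr)=2\theta_*\,r\,e^{(1-\theta_*^2)r^2/2}\,dr .
\end{equation}
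To check this, expand $e^{tr}$ in powers of $t$, put $j=i+1$, and use
\[
\int_0^\infty r^{i+1}e^{-\theta_*^2r^2/2}dr=\frac{2^{i/2}\,\Gamma(\frac i2+1)}{\theta_*^{\,i+2}},\qquad
i!=\frac{2^i}{\sqrt\pi}\,\Gamma\big(\tfrac{i+1}2\big)\Gamma\big(\tfrac i2+1\big).
\]
Thus $\nu$ converges vaguely to \eqref{eq:nu} along the whole sequence.

Finally, we find the shape of $Z$. It is the closed cone generated by $Q=\conv G^\T(X\cap\Sp^{m-1})$, whose support function is $w\mapsto h_X(Gw)$. Given $X$, the vector $\zeta=G^\T y$ is standard Gaussian in $\R^d$. By \eqref{eq:dvoretzky}, for each $w$,
\[
h_X(Gw)-\zeta^\T w-\rho(X)\norm w\to0\quad\text{in probability}.
\]
For support functions, convergence on a countable dense set implies uniform convergence on the sphere. Passing to subsequences along which $\rho(X)$ converges, we conclude that the Hausdorff distance between $Q$ and $B(\zeta,\rho(X))$ tends to zero in probability, uniformly in $X$.

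Convex bodies close to $B(\zeta,r)$ generate $\R^d$ if $\norm\zeta<r$. They generate a nontrivial cone close to $\cone B(\zeta,r)$ if $\norm\zeta>r$. Since $\norm\zeta$ has a density, the limit in the theorem equals
\[
\E\int_0^{\norm\zeta}\Psi(\cone B(\zeta,r))\,\nu_*(dr).
\]
Substitute $u=\zeta/\norm\zeta$ and $r=\norm\zeta\sqrt s$. The direction $u$ is uniform and independent of $\norm\zeta$, and the density of $s$ becomes
\[
\theta_*\,\E\Big[\norm\zeta^2e^{(1-\theta_*^2)s\norm\zeta^2/2}\Big]=d\,\theta_*\,(1-s+\theta_*^2s)^{-d/2-1}.
\]
This is \eqref{eq:M}.
\end{proof}

It remains to return from the dual cone to the upper image.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $Y_H=\{y\mid(y,1)\in H\}$ and $R_H=\{y\mid(y,0)\in H\}$. The problem is feasible if and only if $Y_H\neq\emptyset$. In that case, $Y_H$ is the closure of the rescaled image of the feasible set, $(Y_H)_\infty=R_H$, and $n^{-1/2}\P=\cl(Y_H+C)$. In particular, a solvable problem has a nontrivial cone $H$.

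Apply Theorem~\ref{thm:circular} with $k=n-q$ and $d=q+1$. In Proposition~\ref{prop:dual}, $T$ is independent of $Z$ and tends to the identity in probability. So the law of $H$, restricted to nontrivial cones and divided by $v_{n-q}$, converges weakly to the image of $\M_{q+1}$ under
\[
(u,s)\mapsto H(u,s)=\big(\cone B(u,\sqrt s)\big)^+=\{z\mid u^\T z\geq\sqrt s\norm z\}.
\]
The two slices of $H(u,s)$ are $Y$ and $R$. By the mapping theorem, it suffices to consider a deterministic sequence $H\to H(u,s)$, where $(u,s)$ avoids a null set. We may thus assume that $s$ differs from the four numbers
\[
s_1=\norm{\Pi_{-C}(\bar u)}^2,\quad s_2=\norm{\bar u}^2-\dist(\bar u,\R^q\setminus C)^2,\quad s_3=\norm{\bar u}^2,\quad s_4=\norm{\bar u}^2+(u_0)_+^2 .
\]

If $s>s_4$, then $H(u,s)$ meets $\R^q\times\R_+$ only at $0$, so the problem is eventually infeasible. If $s<s_4$, then $\Int H(u,s)$ meets $\R^q\times\{1\}$, so it is eventually feasible. If $s<s_1$, then $\Int H(u,s)$ meets $(-\Int C)\times\{0\}$. Hence $R_H$ eventually meets $-\Int C$, and $\P=\R^q$.

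Now let $s_1<s<s_4$, that is, $(u,s)\in\mathcal S$. Then $H(u,s)$, and eventually $H$, meets $(-C)\times\{0\}$ only at $0$. By \cite[Corollary 9.1.2]{Rockafellar70}, $Y_H+C$ is closed with recession cone $R_H+C$. This cone misses $-\Int C$, so the problem is solvable. The cones $H+C\times\{0\}$ converge, and slicing them at height $1$ gives $Y_H+C\to Y+C$.

If $s>s_3$, then eventually $R_H=\{0\}=R$. So $Y_H$ is compact, and the problem is bounded and self-bounded. If $s<s_3$, then $\Int H(u,s)$ meets $\R^q\times\{0\}$, so $R_H\to R$. In this case, $H$ eventually contains a point $(p,-1)$. Then $Y_H+p\subseteq R_H$, so the problem is again self-bounded. In both cases, $\P_\infty=R_H+C\to R+C$, and by duality $\cl W\to R^+\cap C^+$.

By \eqref{eq:R}, $R\subseteq C$ holds if and only if $s>s_2$. If $s<s_2$, then eventually $R_H\not\subseteq C$, and the problem is not bounded. If $s>s_2$, then eventually $R_H\setminus\{0\}\subseteq\Int C$. The function $w\mapsto\inf_{y\in Y_H}w^\T y$ is then finite and continuous near $C^+\cap\Sp^{q-1}$. It is thus bounded below on this compact set, and the problem is bounded.
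\end{proof}

\begin{remark}
The condition $\sigma\to\infty$ in Assumption~\ref{assm}(a) cannot be replaced by $m\to\infty$. For $K=\R^{m-r}\times\R^r_+$ with fixed $r$, we have $\sigma^2=r/4$. The cones $X$ and $Z$ then have at most $2^r$ faces, so $Z$ cannot approach a circular cone for $d\geq3$.
\end{remark}

\section{Computations for special cases}\label{sect:special}

In the critical window, the constants in Theorem~\ref{thm:main} have a simple form.

\begin{corollary}\label{cor:window}
Suppose Assumption~\ref{assm}(a) holds, and let $\zeta$ be standard Gaussian in $\R^q$. Then
\[
\frac{\Prob(\text{solvable})}{v_n}\to\frac12+\mu(C^+),\qquad
\Prob(\text{bounded}\mid\text{solvable})\to\frac{1+2\,\E\,\dist(\zeta,\R^q\setminus C)^2}{1+2\mu(C^+)} .
\]
\end{corollary}

\begin{proof}
Here $\M_{q+1}=(q+1)\,du\,ds$ and $v_{n-q}/v_n\to1$. In the notation of the last proof, the solvable and the bounded instances have masses $(q+1)\int(s_4-s_1)\,du$ and $(q+1)\int(s_4-s_2)\,du$. By Moreau's decomposition, $s_4-s_1=(u_0)_+^2+\norm{\Pi_{C^+}(\bar u)}^2$. For a function that is positively homogeneous of degree two, $q+1$ times its mean on $\Sp^q$ is its Gaussian mean.
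\end{proof}

To evaluate $v_n$, we use \cite[Theorem 1.1]{GNP17}. It states that $(V-\mu)/\sigma$ is asymptotically standard normal if $\mu\to\infty$ and $\liminf\sigma^2/\mu>0$.

\begin{proposition}\label{prop:local}
If $\mu\to\infty$ and $\liminf\sigma^2/\mu>0$, then
\[
\sup_j\Big|\sigma v_j-\varphi\Big(\frac{j-\mu}\sigma\Big)\Big|\to0 .
\]
\end{proposition}

\begin{proof}
Identity \eqref{eq:difference} holds with $\theta=1$ and $a=\norm{\E\Pi}\geq\sigma/\sqrt2$, and then $\xi,\xi^\circ$ have variance at most one. Summing it and using the Cauchy--Schwarz inequality gives
\[
a\,|v_j-v_i|\leq2\,\Prob(i\leq V\leq j)^{1/2}\qquad\text{for }i<j .
\]
Fix $\varepsilon>0$. By the central limit theorem, $\sigma v_j$ therefore differs from its average over $\lceil\varepsilon\sigma\rceil$ consecutive indices by $O(\sqrt\varepsilon)+o(1)$. By the same theorem, this average is $\varphi((j-\mu)/\sigma)+O(\varepsilon)+o(1)$. Both estimates are uniform in $j$, and we let $\varepsilon\to0$.
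\end{proof}

We now verify Assumption~\ref{assm} for three classes of cones.

\subsection{Semidefinite and second-order cone problems}

Let $K$ be any product of half-lines, second-order cones and cones of real positive semidefinite matrices, the latter with the trace inner product. Then $K=K^+$, so $v_0=v_m$ and $\mu=m/2$.

\begin{proposition}\label{prop:sdp}
There are absolute constants $c_0,c_1>0$ such that these cones satisfy $v_0=v_m\geq c_0^m$ and, for large $m$, $c_1m\leq\sigma^2\leq m$.
\end{proposition}

\begin{proof}
Solid angles are multiplicative, so it suffices to prove the first bound for one factor. By \eqref{eq:shift}, we need a set $E$ of Gaussian measure at least $1/2$ and a vector $z$ with $E+z\subseteq K$ and $\norm z^2=O(m)$. For a half-line or a second-order cone, take $E=B(0,\sqrt{2m})$, and take $z$ of length $2\sqrt m$ on the axis. For $r\times r$ matrices, let $E$ be the ball of radius $c_5\sqrt r$ in the operator norm, with $c_5$ large enough, and let $z=c_5\sqrt r\,I$. The bounds on $\sigma^2$ follow from \eqref{eq:variance}, Lemma~\ref{lem:volume} with $\theta=1$, and $\norm{\E\Pi}^2\leq\mu$.
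\end{proof}

Hence, Theorem~\ref{thm:main} applies whenever $m\to\infty$, $n/m$ stays away from $0$ and $1$, and $\theta$ converges. If $n=m/2+O(\sqrt m)$, then Assumption~\ref{assm}(a) holds, and
\[
\Prob(\text{solvable})=\frac{\frac12+\mu(C^+)+o(1)}{\sigma}\ \varphi\Big(\frac{n-m/2}{\sigma}\Big).
\]

\subsection{Linear problems}

For $K=\R^m_+$, the constraint is $Ax\leq b$. Here $v_j=2^{-m}\binom mj$ and $\theta=n/(m-n)$. If $m\to\infty$ and $n/m\to\alpha\in(0,1)$, then Theorem~\ref{thm:main} holds with $\theta_*=\alpha/(1-\alpha)$.

If $C$ is polyhedral, then $\P_\infty$ is polyhedral and can be computed exactly, as in \cite{Loehne11,KU23}. However, let $q\geq3$ and condition on the problem being solvable and not bounded. In the limit, $\Int C^+$ almost surely meets both the interior and the complement of the circular cone $R^+$. Thus $R^+\cap C^+$ is not polyhedral. It follows that the number of extreme directions of $\P_\infty$ tends to infinity in probability.

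\subsection{Self-dual cones}

In the critical window, self-duality alone is sufficient.

\begin{proposition}
If $K=K^+$ and $m\to\infty$, then $\sigma^2\geq c_6\sqrt m$ for large $m$. In particular, Assumption~\ref{assm}(a) holds for $n=m/2+O(m^{1/4})$.
\end{proposition}

\begin{proof}
Let $\Pi'$ be an independent copy of $\Pi$, and let $\xi=\Pi^\T\Pi'$ and $a=\norm{\E\Pi}$. Then $\xi\geq0$ and $\E\xi=a^2$. The matrix $\E\,\Pi\Pi^\T$ has trace $m/2$, so its squared Frobenius norm $\E\xi^2$ is at least $m/4$. Applying \eqref{eq:conc} first to $\Pi$ and then to $\Pi'$ gives $\E\xi^4=O(a^8+m^2)$. By H\"older's inequality, $(\E\xi^2)^3\leq(\E\xi)^2\,\E\xi^4$. So $m^3=O(a^{12}+a^4m^2)$, that is, $m=O(a^4)$. Now use \eqref{eq:variance}.
\end{proof}

\section{Examples}\label{sect:examples}

In both examples, Assumption~\ref{assm}(a) holds. For instance, the problem may be linear with twice as many constraints as variables, or semidefinite with an $r\times r$ matrix inequality and $n=\lfloor r(r+1)/4\rfloor$ variables.

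\begin{example}
Let $C=\R^q_+$. Then $\mu(C^+)=q/2$ and $\dist(\zeta,\R^q\setminus C)=(\min_i\zeta_i)_+$. By Corollary~\ref{cor:window},
\[
\Prob(\text{bounded}\mid\text{solvable})\to\frac{1+2\,\E(\min_i\zeta_i)_+^2}{q+1}\leq\frac{1+2^{1-q}}{q+1}.
\]
For $q=1$, the limit is $1$, as it must be. For $q=2$, polar coordinates give $\E(\min_i\zeta_i)_+^2=\frac14-\frac1{2\pi}$, so the limit is $\frac12-\frac1{3\pi}\approx0.394$.
\end{example}

\begin{example}
Consider the rescaled image $Y_H$ of the feasible set before the ordering cone is added. Condition on it being neither empty nor $\R^q$. In the proof of Theorem~\ref{thm:main}, this corresponds to $0<s<s_4$. The ranges $0<s<s_3$ and $s_3<s<s_4$ have masses $q$ and $1/2$. So the limit is an ellipsoid with probability $1/(2q+1)$, and it is bounded by a hyperboloid otherwise. In the second case, let $q\geq2$ and let $\omega$ be the half-angle of its recession cone. Then $\cos^2\omega=s/\norm{\bar u}^2$ is uniformly distributed on $(0,1)$, whatever the number of objectives.
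\end{example}

\end{document}
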